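# A short proof of the minimum-norm convergence theorems of Tan, Sunthrayuth, Cholamjiak and Cho for inertial extragradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Sunthrayuth, Cholamjiak and Cho proved that two inertial extragradient methods with adaptive step sizes converge strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. They assume that the operator $A$ is Lipschitz continuous and pseudomonotone on the whole space, and that $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on the feasible set. We give one short, self-contained proof of both theorems, under the same assumptions on the operator and the parameters. By keeping a negative term that is usually discarded, we show that failure of convergence would produce a solution whose norm is below the minimum. The proof needs no prior bound on the iterates, no estimate of $\|x_{n+1}-x_n\|$, no two-case analysis of the error sequence and no convexity of the solution set.

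**Keywords** Variational inequality problem; pseudomonotone mapping; minimum-norm solution; inertial extragradient method; strong convergence

**Mathematics Subject Classification (2020)** 47J20; 47J25; 65K15

## 1 Introduction

The aim of this note is to simplify the proof of the two strong convergence theorems in [1]. Throughout, $\mathscr H$ is a real Hilbert space, $C\subset\mathscr H$ is nonempty, closed and convex, and $A:\mathscr H\to\mathscr H$ is an operator. The *variational inequality problem* asks for a point $z\in C$ with

$$\langle Az,y-z\rangle\ge 0,\quad\forall y\in C. \tag{VIP}$$

We write $\Omega$ for its solution set.

Korpelevich's extragradient method [2] uses two projections onto $C$ per iteration. The projection and contraction method of He [3] and the subgradient extragradient method of Censor, Gibali and Reich [4] use only one, and Dong, Jiang and Gibali [5] combined these two schemes. Tan, Sunthrayuth, Cholamjiak and Cho [1] added inertia, a non-monotone adaptive step size and a Halpern-type [6] pull towards the origin. Their Algorithms 3.1 and 3.2 are recalled below. The sequences $\{\alpha_n\}$ and $\{\xi_n\}$ are specified in Assumption (A5) of Section 3, and the stopping test is discussed in Remark 3.1.

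---

**Algorithm 1.1** Inertial subgradient extragradient method [1]

**Initialization:** Fix $\lambda_0,\phi>0$, $\gamma\in(0,2)$, $\mu\in(0,1)$ and $x_{-1},x_0\in\mathscr H$. Fix also a summable sequence $\{p_n\}\subset[0,\infty)$ and a sequence $\{q_n\}\subset[1,\infty)$ with $q_n\to1$. Repeat the following for $n=0,1,\dots$

**Step 1.** Put

$$\phi_n=\min\Big\{\frac{\xi_n}{\|x_n-x_{n-1}\|},\phi\Big\},\qquad r_n=(1-\alpha_n)\big(x_n+\phi_n(x_n-x_{n-1})\big). \tag{1.1}$$

**Step 2.** Put $v_n=P_C(r_n-\lambda_nAr_n)$ and

$$d_n=r_n-v_n,\qquad g_n=d_n-\lambda_n(Ar_n-Av_n),\qquad \rho_n=(1-\mu)\frac{\|d_n\|^2}{\|g_n\|^2}.$$

**Step 3.** With $T_n=\{x\in\mathscr H:\langle r_n-\lambda_nAr_n-v_n,x-v_n\rangle\le0\}$, put

$$x_{n+1}=P_{T_n}(r_n-\gamma\rho_n\lambda_nAv_n).$$

**Step 4.** Put

$$\lambda_{n+1}=\min\Big\{\lambda_n+p_n,\frac{q_n\mu\|d_n\|}{\|Ar_n-Av_n\|}\Big\}. \tag{1.2}$$

---

**Algorithm 1.2** Inertial projection and contraction method [1]

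Proceed as in Algorithm 1.1, with Step 3 replaced by $x_{n+1}=r_n-\gamma\rho_ng_n$.

---

In (1.1) and (1.2), a quotient with zero denominator is read as $+\infty$. We set $\rho_n=0$ if $g_n=0$.

Under Assumptions (A1)–(A5), both methods converge strongly to the solution $x^*$ of least norm [1, Theorems 1 and 2]. Results of this kind are usually reduced to a recursion

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n,\qquad a_n=\|x_n-x^*\|^2, \tag{1.3}$$

in which $b_n$ contains an inner product such as $\langle x^*,x^*-x_{n+1}\rangle$. Xu's lemma [7] gives $a_n\to0$ once $\limsup b_n\le0$. The obstacle is that $\{a_n\}$ need not be monotone, and we know of three common ways around it.

The first is Maingé's division into two cases [8], followed in [1] and by Duvocelle et al. [9]. The second moves the case analysis into a lemma on real sequences, such as that of Saejung and Yotkaew [10]. Barros et al. [11, Lemma 3.1] recently used a lemma with a similar role for Halpern iterations in finite dimensions. The third keeps the descent term, divided by $\alpha_n$, inside $b_n$ and examines a subsequence attaining $\limsup b_n$; see Wang and Xu [12] for split fixed point problems. This is the shortest route we know and the closest to ours, and we borrow its treatment of the descent term.

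In their usual form, these routes share three further steps. One bounds the iterates, shows that consecutive iterates approach each other along suitable indices, and controls the inner product through the characterization of the projection onto the convex set $\Omega$. Our proof omits all three. Its features are as follows.

- We obtain (1.3) with no inner product in $b_n$. Up to a vanishing shift caused by inertia,
$$b_n=\|x^*\|^2-\|r_n\|^2-\frac{c}{\alpha_n}\|d_n\|^2,\qquad c>0.$$
Along any indices with $b_n>\varepsilon>0$, this formula shows at once that $r_n$ is bounded, that $d_n\to0$, and that every weak cluster point of $r_n$ has smaller norm than $x^*$. This is the main simplification. The underlying identity is standard. It appears, for example, in the proof of [9, Lemma 3.5], where the negative norm terms are dropped.

- One descent inequality serves both algorithms, so the two theorems have the same proof.

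- Only textbook facts about Hilbert spaces are quoted. In particular, we prove the statements on step sizes and weak cluster points that [1] takes from other papers.

Section 2 lists the textbook facts. Section 3 contains two lemmas and the convergence theorem, and Section 4 concludes.

## 2 Preliminaries

Let $x,e,z\in\mathscr H$, $\alpha\in(0,1)$ and $r=(1-\alpha)x+\alpha e$. Expanding the squares gives

$$\|r-z\|^2=(1-\alpha)\|x-z\|^2+\alpha\|z-e\|^2-\alpha(1-\alpha)\|x-e\|^2.$$

Since $\|r-e\|^2=(1-\alpha)^2\|x-e\|^2\le(1-\alpha)\|x-e\|^2$, it follows that

$$\|r-z\|^2\le(1-\alpha)\|x-z\|^2+\alpha\big(\|z-e\|^2-\|r-e\|^2\big). \tag{2.1}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,y-P_Kx\rangle\le0,\quad\forall x\in\mathscr H,\ y\in K. \tag{2.2}$$

We write $\rightharpoonup$ for weak convergence. Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. If $y_k\to y$ and $z_k\rightharpoonup z$, then $\langle y_k,z_k\rangle\to\langle y,z\rangle$.

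**Definition 1** The operator $A$ is called

(1) *pseudomonotone on* $\mathscr H$ if, for all $x,y\in\mathscr H$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(2) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in\mathscr H$.

## 3 Main results

The assumptions are those of [1].

(A1) $C$ is a closed convex subset of the real Hilbert space $\mathscr H$.

(A2) $A$ is $L$-Lipschitz continuous and pseudomonotone on $\mathscr H$.

(A3) If $\{z_k\}\subset C$ and $z_k\rightharpoonup z$, then $\|Az\|\le\liminf_{k\to\infty}\|Az_k\|$.

(A4) $\Omega\neq\emptyset$.

(A5) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\xi_n>0$ and $\xi_n/\alpha_n\to0$.

**Remark 3.1** (1) In [1], one takes $\gamma\in(0,2/\sigma)$ for some $\sigma>1$. Since $\sigma$ does not enter the iteration, this amounts to $\gamma\in(0,2)$.

(2) The algorithms in [1] stop at the solution $v_n$ if $r_n=v_n$ or $Av_n=0$, and the theorems there concern runs that never stop. We let the iteration continue in all cases, so every such run is covered.

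The first lemma says that weak limits of approximate solutions are solutions. Its proof condenses the perturbation argument of Vuong [13] (see also [9, Lemma 3.6]) and Minty's segment argument (see [14]).

**Lemma 3.1** *Assume* (A1)–(A3). *Let $\{z_k\}\subset C$ and $\{w_k\}\subset\mathscr H$ satisfy $z_k\rightharpoonup z$, $w_k\to0$ and*

$$\langle Az_k-w_k,y-z_k\rangle\ge0,\quad\forall y\in C,\ \forall k.$$

*Then $z\in\Omega$.*

*Proof* Since $C$ is weakly closed, $z\in C$. Suppose that $\langle Az,x-z\rangle<0$ for some $x\in C$. By continuity, for small $s\in(0,1)$ the point $y=z+s(x-z)\in C$ satisfies $\langle Ay,y-z\rangle<0$.

Since $Az\ne0$, (A3) gives $\liminf\|Az_k\|>0$. Hence the points

$$y_k:=y-\frac{\langle w_k,y-z_k\rangle}{\|Az_k\|^2}\,Az_k$$

are defined for large $k$ and converge strongly to $y$. They satisfy

$$\langle Az_k,y_k-z_k\rangle=\langle Az_k-w_k,y-z_k\rangle\ge0,$$

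so $\langle Ay_k,y_k-z_k\rangle\ge0$ by pseudomonotonicity on $\mathscr H$. Letting $k\to\infty$ gives $\langle Ay,y-z\rangle\ge0$, a contradiction. □

From now on, the sequences are generated by either algorithm, and $T_n$ denotes in both cases the set in Step 3 of Algorithm 1.1. The identity $r_n-\lambda_nAr_n-v_n=g_n-\lambda_nAv_n$ and (2.2) give

$$C\subset T_n=\{x\in\mathscr H:\langle\lambda_nAv_n-g_n,x-v_n\rangle\ge0\}. \tag{3.1}$$

The second lemma is the familiar descent estimate for projection and contraction methods [1, 3, 5]. Treating the two updates together follows Cai, Gu and He [15], and the step size argument follows Liu and Yang [16].

**Lemma 3.2** *Assume* (A1), (A2) *and* (A4). *Then $\inf_n\lambda_n>0$, and there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $z\in\Omega$,*

$$\|g_n\|\le2\|d_n\|\qquad\text{and}\qquad\|x_{n+1}-z\|^2\le\|r_n-z\|^2-c\|d_n\|^2. \tag{3.2}$$

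*Proof* By (1.2) and induction, $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. Also by (1.2), $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing. Thus $\{\lambda_n\}$ has a positive limit, and $q_n\mu\lambda_n/\lambda_{n+1}\to\mu$.

As $\gamma<2$, we can fix $\theta\in(\mu,1)$ with $\delta:=2(1-\theta)-\gamma(1-\mu)>0$. From some index $n_0$ on, (1.2) gives $\|g_n-d_n\|=\lambda_n\|Ar_n-Av_n\|\le\theta\|d_n\|$, and therefore

$$\|g_n\|\le2\|d_n\|,\qquad\langle g_n,d_n\rangle\ge(1-\theta)\|d_n\|^2. \tag{3.3}$$

Fix $n\ge n_0$ and $z\in\Omega$. Write $t=\gamma\rho_n$ and $x^+=x_{n+1}$, and drop the index $n$ elsewhere. Since $\langle Az,v-z\rangle\ge0$, pseudomonotonicity gives $\langle Av,v-z\rangle\ge0$. Together with (3.1), this yields

$$\langle g,x-v\rangle\le\lambda\langle Av,x-z\rangle,\quad\forall x\in T. \tag{3.4}$$

Both updates satisfy

$$\langle r-x^+,x^+-z\rangle\ge t\langle g,x^+-v\rangle. \tag{3.5}$$

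Indeed, $z\in C\subset T$. In Algorithm 1.1, the left side of (3.5) is at least $t\lambda\langle Av,x^+-z\rangle$ by (2.2), and we apply (3.4) with $x=x^+$. In Algorithm 1.2, it equals $t\langle g,x^+-z\rangle$, and we apply (3.4) with $x=z$.

By (3.5) and $x^+-v=d-(r-x^+)$,

$$\begin{aligned}
\|r-z\|^2-\|x^+-z\|^2&\ge\|r-x^+\|^2+2t\langle g,x^+-v\rangle\\
&=\|r-x^+-tg\|^2+t\big(2\langle g,d\rangle-t\|g\|^2\big).
\end{aligned}$$

If $g=0$, then $d=0$ by (3.3), and (3.2) follows. Otherwise $t\|g\|^2=\gamma(1-\mu)\|d\|^2$. Then (3.3) shows that the last term is at least $t\delta\|d\|^2$ and that $t\ge\gamma(1-\mu)/4$. So (3.2) holds with $c=\gamma(1-\mu)\delta/4$. □

We can now prove Theorems 1 and 2 of [1].

**Theorem 1** *Assume* (A1)–(A5). *Then $\Omega$ has a unique element $x^*=P_\Omega(0)$ of least norm, and every sequence $\{x_n\}$ generated by Algorithm 1.1 or Algorithm 1.2 converges strongly to $x^*$.*

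*Proof* A norm-minimizing sequence in $\Omega$ has a weak cluster point, which lies in $\Omega$ by Lemma 3.1 with $w_k=0$. By weak lower semicontinuity, this point has least norm in $\Omega$. Let $x^*$ be any element of least norm. We show that $x_n\to x^*$, which also proves uniqueness.

Put $e_n:=\alpha_n^{-1}(1-\alpha_n)\phi_n(x_n-x_{n-1})$. By (1.1) and (A5),

$$r_n=(1-\alpha_n)x_n+\alpha_ne_n,\qquad\|e_n\|\le\xi_n/\alpha_n\to0.$$

Let $a_n:=\|x_n-x^*\|^2$. For $n\ge n_0$, (3.2) and (2.1) give

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n,\qquad b_n:=\|x^*-e_n\|^2-\|r_n-e_n\|^2-\frac{c}{\alpha_n}\|d_n\|^2. \tag{3.6}$$

Fix $\varepsilon>0$, and suppose that $b_n>\varepsilon$ for infinitely many $n$. Along these indices,

$$\|r_n-e_n\|^2+\frac{c}{\alpha_n}\|d_n\|^2<\|x^*-e_n\|^2-\varepsilon\longrightarrow\|x^*\|^2-\varepsilon. \tag{3.7}$$

Hence, along them, $r_n$ is bounded and $d_n\to0$. Pass to a further subsequence with $r_n\rightharpoonup z$. Since $e_n\to0$, (3.7) gives $\|z\|^2\le\|x^*\|^2-\varepsilon$. On the same subsequence, $v_n=r_n-d_n\rightharpoonup z$, and $w_n:=g_n/\lambda_n\to0$ by Lemma 3.2. By (3.1), Lemma 3.1 applies to $v_n$ and $w_n$, so $z\in\Omega$. This contradicts the minimality of $\|x^*\|$.

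Thus there is $N\ge n_0$ such that $b_n\le\varepsilon$ for all $n\ge N$. For these $n$, (3.6) gives $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$, and so

$$a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $a_n\to0$. □

**Remark 3.2** (1) Apart from the shift $e_n$, the left side of (3.7) is a quadratic penalty function for minimizing $\|x\|^2$ over $\Omega$, with residual $d_n$ and weight $c/\alpha_n\to\infty$. The contradiction drawn from it is modelled on the classical convergence proof for penalty methods [17, Section 17.1]. The last paragraph of the proof is the usual argument for Xu's lemma [7]. Treating the inertial term as a perturbation of size $o(\alpha_n)$ is also a familiar device.

(2) Assumption (A3) enters only through Lemma 3.1. If $A$ is monotone, the points $y_k$ there are unnecessary, because

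$$\langle Ay,y-z_k\rangle\ge\langle Az_k,y-z_k\rangle\ge\langle w_k,y-z_k\rangle\to0.$$

Hence (A3) can be dropped from Theorem 1 when $A$ is monotone, as stated in [1, Remark 3.1].

## 4 Conclusions

We have proved both convergence theorems of [1] under their original assumptions (A1)–(A5). The proof consists of a closedness lemma, a descent inequality shared by the two methods, and a comparison of norms. The saving comes from retaining the term $-\|r_n-e_n\|^2$ in (3.6). This term bounds the iterates at exactly the indices where a bound is needed, and it lets the argument end with the definition of a minimum-norm solution.

## References

[1] Tan, B., Sunthrayuth, P., Cholamjiak, P., Cho, Y.J.: Modified inertial extragradient methods for finding minimum-norm solution of the variational inequality problem with applications to optimal control problem. Int. J. Comput. Math. https://doi.org/10.1080/00207160.2022.2137672

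[2] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkonom. i Mat. Metody **12**, 747–756 (1976)

[3] He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)

[4] Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)

[5] Dong, Q.L., Jiang, D., Gibali, A.: A modified subgradient extragradient method for solving the variational inequality problem. Numer. Algorithms **79**, 927–940 (2018)

[6] Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957–961 (1967)

[7] Xu, H.K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)

[8] Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)

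[9] Duvocelle, B., Meier, D., Staudigl, M., Vuong, P.T.: Strong convergence of forward-backward-forward methods for pseudo-monotone variational inequalities with applications to dynamic user equilibrium in traffic networks. arXiv:1908.07211 (2019)

[10] Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)

[11] Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)

[12] Wang, F., Xu, H.K.: Weak and strong convergence of two algorithms for the split fixed point problem. Numer. Math. Theory Methods Appl. **11**, 770–781 (2018)

[13] Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)

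[14] Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)

[15] Cai, X., Gu, G., He, B.: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl. **57**, 339–363 (2014)

[16] Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)

[17] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
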